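\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{A random-slope proximal gradient method and the complexity of
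single-point KKT residuals in difference-of-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual guarantees for nonsmooth difference-of-convex (DC) optimization
take the subgradients of the two convex parts at two different points. We
show that the residual with all subgradients taken at the returned point
can be made small in a bounded expected number of proximal steps, with no
additional regularity of either convex part. The method replaces the
subgradient of the subtracted term by a uniformly random vector. If that
term is $M$-Lipschitz and depends on $r$ linear forms, one such step reaches
residual $\eps$ with probability arbitrarily close to
$(\eps/(M+\eps))^r$ or higher. Combined with a barrier, the step yields a
feasible single-point $\eps$-KKT point of a problem with $m$ DC constraints
in $O(\eps^{-r-3}\log(m+1))$ expected iterations under a uniform Slater
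condition. We then prove that blind sampling is nearly optimal. Every
adaptive randomized method with $K$ proximal and first-order calls has
worst-case failure probability at least $(1-(\eps/M)^{r-1})^K$. This
determines the complexity of unconstrained DC criticality up to one unit in
the exponent, and shows that no deterministic method with these oracles has
a finite bound, even in the plane.
\end{abstract}

\end{frontmatter}

\noindent\textbf{MSC Code}: 65Y20, 68Q25, 90C26, 90C60

\section{Introduction}

This paper concerns the inequality constrained difference-of-convex (DC)
program
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad &F(x):=f(x)+P_1(x)-P_2(x)\\
\mathrm{s.t.}\quad &G_i(x):=g_i(x)+Q_{i1}(x)-Q_{i2}(x)\le0,
\qquad i\in[m]:=\{1,\ldots,m\},
\end{aligned}
\end{equation}
under the following standing hypothesis.

\begin{assumption}\label{ass:data}
\leavevmode
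\begin{enumerate}[(i)]
\item The functions $f$ and $g_i$ have $L$-Lipschitz gradients.
\item The functions $P_1,P_2,Q_{i1},Q_{i2}$ are finite and convex. All
subgradients of $P_2$ and of the $Q_{i2}$ lie in a given subspace
$V\subseteq\R^n$ of dimension $r\ge1$.
\item A point $x^0$ and numbers $\bar F$ and $\sigma_0>0$ satisfy
$\max_iG_i(x^0)\le-\sigma_0$ and $F(x^0)\le\bar F-\sigma_0$, and the set
$\Omega:=\{x:\max_iG_i(x)\le0,\ F(x)\le\bar F\}$ is bounded.
\end{enumerate}
\end{assumption}

\noindent The choice $V=\R^n$ is always allowed, and a smaller subspace
improves the bounds. We write $F_{\inf}:=\min_\Omega F$.

Liu, Zhang and Yang~\cite{LZY} recently proved a complexity bound for
\eqref{eq:problem}. Their approximate KKT condition uses two nearby points,
one for the subgradients of $P_1,Q_{i1}$ and another for those of
$P_2,Q_{i2}$. They remark that further regularity is needed to place all
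subgradients at the output \cite[Remark~4.1]{LZY}. We ask whether this is
so, and what a single-point guarantee costs. The first example shows why
the distinction matters. The second shows that $r$ can be much smaller
than $n$.

\begin{example}[A misleading two-point certificate]
On $\R$, let $P_1(x)=2\max\{x,0\}$ and $P_2(x)=x+2\max\{x+\delta,0\}$ with
$\delta>0$. Then $\partial P_1(0)\cap\partial P_2(-\delta)=[1,2]$, so the
two-point residual vanishes, however small $\delta$ is. Yet $P_1-P_2$ has
slope at most $-1$ everywhere, and
$\dist(\partial P_1(x),\partial P_2(x))\ge1$ for every $x$.
\end{example}

\begin{example}[Partially linear piecewise affine regression]
Given data $(a_j,\xi_j,b_j)$ with $\xi_j\in\R^d$, put
$e_j=b_j-\ip{a_j}{\theta}$, $A_j=\max_{l\le k}\ip{\alpha_l}{\xi_j}$ and
$A_j'=\max_{l\le k}\ip{\alpha'_l}{\xi_j}$. The loss
$\sum_j|e_j-A_j+A_j'|+\norm{\theta}_1$ equals $P_1-P_2$ with
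\[
P_1=\sum_j\bigl(2\max\{e_j+A_j',A_j\}-e_j\bigr)+\norm{\theta}_1,
\qquad P_2=\sum_j(A_j+A_j').
\]
Both parts are nonsmooth. One can take $r=2kd$, whatever the sample size and
the dimension of $\theta$.
\end{example}

Known rates for the single-point residual require one of the two convex
parts to be smooth. Without smoothness, the analyses of the DC algorithm in
\cite{AKZ,RPG} use the decrease of the model instead. Sun and Sun~\cite{SS}
work with a two-point residual, and Yao, Lin and
Yang~\cite[Section~5.1]{YLY} adopt a similar relaxation because of the
difficulty of the single-point one. Randomized DC methods reach directional
stationarity in the limit \cite{PRA,FY,GH}, but this does not bound the
residual at any iterate, since subdifferentials jump.

Another line of work measures Goldstein stationarity, which averages
gradients over a ball \cite{ZLJSJ,KL,Kor}. Randomization helps there as the
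dimension grows \cite{JKLSZ,DY}, while deterministic methods have finite
bounds in every fixed dimension. Kornowski and Shamir~\cite{KS} proved that
approaching a point with a small subgradient takes exponentially many
queries for general Lipschitz functions. Their oracle is local, so their
theorem does not cover proximal steps. When both convex parts are arbitrary
nonsmooth functions, we know of no earlier finite bound for the residual at
the returned point, even in dimension two.

Our method rests on one change to the proximal DC step
\[
z=\prox_{\gamma P_1}\bigl(x-\gamma\nabla f(x)+\gamma p\bigr).
\]
The usual choice is $p\in\partial P_2(x)$. For a single-point certificate we
need $p$ to be close to a subgradient of $P_2$ at the \emph{new} point $z$.
This is an approximate fixed-point problem for a discontinuous map. We prove
that its solutions always fill at least the volume of a ball whose radius is
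the tolerance. Hence $p$ can simply be drawn at random.

We obtain three results. First, one random slope succeeds with a probability
that depends only on $r$ and on the ratio of the tolerance to the Lipschitz
constant $M$ of the subtracted term (Theorem~\ref{thm:step}). Second, the
resulting random-slope proximal gradient (RSPG) method returns a feasible
single-point $\eps$-KKT point of \eqref{eq:problem}, together with its
multipliers, in $O(\eps^{-r-3}\log(m+1))$ expected iterations
(Theorem~\ref{thm:complexity}). No Kurdyka--{\L}ojasiewicz property, error
bound or piecewise structure is used. Third, adaptivity is of almost no help
in the worst case (Theorem~\ref{thm:lower}). For $F=P_1-P_2$ on $\R^r$ with
$r\ge2$ and $\eps<M$, the smallest achievable worst-case failure probability
$\delta_K$ after $K$ calls satisfies
\[
\Bigl(1-\Bigl(\frac{\eps}{M}\Bigr)^{r-1}\Bigr)^K\le\delta_K\le
\Bigl(1-\Bigl(\frac{\eps}{M+\eps}\Bigr)^{r}\Bigr)^K .
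\]
Thus the remark in \cite{LZY} holds for every deterministic proximal method,
and randomization removes the obstruction.

Section~\ref{sec:model} fixes the notation, the oracle and the constraint
qualification. Section~\ref{sec:algorithm} proves the volume estimate and
states RSPG, which is analyzed in Section~\ref{sec:analysis}.
Section~\ref{sec:lower} contains the lower bound, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:model}

Norms are Euclidean, or the induced operator norms. The closed ball with
center $x$ and radius $\rho$ is $\B(x,\rho)$, and
$\B_V(\rho):=\B(0,\rho)\cap V$. For $E\subseteq V$, the symbol $|E|$ denotes
$r$-dimensional Lebesgue measure. For a finite convex function $R$, the point
$z=\prox_{\gamma R}(v)$ minimizes $R+\norm{\cdot-v}^2/(2\gamma)$ and is
characterized by $(v-z)/\gamma\in\partial R(z)$. To treat the objective and
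the constraints together, we set $G_0:=F$, $g_0:=f$, $Q_{01}:=P_1$ and
$Q_{02}:=P_2$.

\begin{definition}[Single-point approximate KKT point]\label{def:kkt}
A point $z$ is a single-point $\eps$-KKT point of \eqref{eq:problem} if there
are $\lambda\in\R^m_+$, $q_{i1}\in\partial Q_{i1}(z)$ and
$q_{i2}\in\partial Q_{i2}(z)$ such that, with $\lambda_0:=1$,
\[
\Bigl\|\sum_{i=0}^m\lambda_i\bigl(\nabla g_i(z)+q_{i1}-q_{i2}\bigr)\Bigr\|
\le\eps,\qquad
\max_{i\in[m]}G_i(z)\le0,\qquad
\sum_{i=1}^m|\lambda_iG_i(z)|\le\eps .
\]
\end{definition}

In the terminology of \cite[Definition~2.2]{LZY}, this is an
$(\eps,0)$-KKT point. Without constraints and with $f=0$, it says that
$\dist(\partial P_1(z),\partial P_2(z))\le\eps$.

The method evaluates function values, the gradients $\nabla g_i$, fixed
Borel selections $\zeta_i(x)\in\partial Q_{i2}(x)$, and proximal maps of
nonnegative combinations $\sum_{i=0}^m\pi_iQ_{i1}$. The last operation is
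stronger than the individual proximal maps used by the algorithm of
\cite{LZY}. It has a closed form in the examples of that paper, and without
constraints it is the proximal map of $P_1$.

\begin{assumption}[Uniform Slater condition]\label{ass:slater}
There are $\sigma_S,R_S>0$ such that each $x\in\Omega$ admits
$s_x\in\B(x,R_S)$ with
\[
g_i(x)+\ip{\nabla g_i(x)-\zeta_i(x)}{s_x-x}+Q_{i1}(s_x)-Q_{i2}(x)
\le-\sigma_S,\qquad i\in[m].
\]
\end{assumption}

\begin{remark}[Relation to the hypotheses of \cite{LZY}]
Suppose that Assumptions~1.1 and~2.1 of \cite{LZY} hold with Borel
selections and a starting point $\tilde x$. Let $\hat x$ be the exact
solution of their surrogate at $\tilde x$. If $\hat x=\tilde x$, this point
is an exact KKT point. Otherwise their majorization inequalities give
$\max_{i\in[m]}G_i(\hat x)<0$ and $F(\hat x)<F(\tilde x)$. Then
Assumption~\ref{ass:data} holds with $x^0=\hat x$, $\bar F=F(\tilde x)$ and
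$V=\R^n$. Assumption~\ref{ass:slater} follows by dropping the quadratic term
from their Slater condition and taking $R_S$ from \cite[Lemma~3.4]{LZY}.
\end{remark}

We use two classical facts. The first is Hoeffding's lemma~\cite{Hoe}: if
$\pi$ is a probability vector, $|a_i|\le\bar a$ and $\beta>0$, then
\begin{equation}\label{eq:hoeffding}
\beta\log\sum_i\pi_ie^{a_i/\beta}\le\sum_i\pi_ia_i+\frac{\bar a^2}{2\beta}.
\end{equation}
The second is the area formula~\cite[Section~3.3]{EG}: if a map $T$ from an
open subset of $\R^d$ to $\R^d$ is $C^1$ and is injective on a Borel set $E$,
then $T(E)$ has Lebesgue measure $\int_E|\det DT|$.

\section{Algorithm}\label{sec:algorithm}

We begin with one proximal step for a generic DC model. We then apply it to
a weighted sum of the objective and the constraints.

\subsection{Random-slope proximal step}

The basic estimate says that adding a monotone map, evaluated at the
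minimizers of linearly tilted problems, cannot decrease volume.

\begin{lemma}[Volume estimate]\label{lem:volume}
Let $X\subseteq\R^n$ be compact and let $\phi:X\to\R$ be continuous. Let
$y:X\to V$ be Borel, with $\ip{y(x)-y(x')}{x-x'}\ge0$ for all $x,x'\in X$.
Let $E\subseteq V$ be a bounded Borel set such that $\phi-\ip{v}{\cdot}$ has a
unique minimizer $x(v)$ on $X$ for each $v\in E$. If a Borel set
$A\subseteq V$ contains $v+y(x(v))$ for all $v\in E$, then $|A|\ge|E|$.
\end{lemma}

\begin{proof}
We may assume $|E|>0$, and we fix $0<\delta<|E|$. Uniqueness and compactness
make $x(\cdot)$ continuous on $E$. Apply Lusin's theorem to $y$ and to the
image under $x(\cdot)$ of Lebesgue measure on $E$. It gives a compact set
$X'\subseteq X$ such that $y|_{X'}$ is continuous and
$E':=\{v\in E:x(v)\in X'\}$ satisfies $|E'|\ge|E|-\delta$.

Let $a_1,a_2,\ldots$ be dense in $X'$. For $v\in E'$, let $j_N(v)$ be the
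smallest $j\le N$ that minimizes $\phi(a_j)-\ip{v}{a_j}$, and put
\[
S_N(v):=v+y(a_{j_N(v)}).
\]
Suppose that $i=j_N(v)<j=j_N(v')$. Then
\[
\phi(a_i)-\ip{v}{a_i}\le\phi(a_j)-\ip{v}{a_j},\qquad
\phi(a_j)-\ip{v'}{a_j}<\phi(a_i)-\ip{v'}{a_i}.
\]
Adding gives $\ip{v-v'}{a_i-a_j}>0$. By monotonicity,
$\ip{S_N(v)-S_N(v')}{a_i-a_j}>0$. Thus $S_N$ translates the finitely many
Borel pieces $\{j_N=j\}$ of $E'$ onto pairwise disjoint sets. Consequently,
\begin{equation}\label{eq:translation}
|\{v\in E':S_N(v)\in O\}|\le|O|\qquad\text{for every open }O\subseteq V.
\end{equation}

For $v\in E'$, the points $a_{j_N(v)}$ form a minimizing sequence of
$\phi-\ip{v}{\cdot}$ on $X'$, so they converge to $x(v)$. Hence
$S_N(v)\to v+y(x(v))\in A$. If $O\supseteq A$ is open, Fatou's lemma and
\eqref{eq:translation} give $|E'|\le|O|$. Take the infimum over $O$ and let
$\delta\downarrow0$.
\end{proof}

\begin{remark}
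For smooth data with $y=\nabla h$ and $V=\R^n$, the lemma reflects the
inequality $\det(\nabla^2\phi+\nabla^2h)\ge\det\nabla^2\phi$ at the tilted
minimizers. This contact-set idea comes from the
Alexandrov--Bakelman--Pucci estimate \cite{Gut}, and a similar use of
monotonicity appears in McCann's displacement interpolation \cite{McC}. We
need the version above because an oracle may return any subgradient at a
kink.
\end{remark}

Now let $R$ and $h$ be finite convex functions, with all subgradients of $h$
in $V$, and let $y$ be a Borel selection of $\partial h$. Given
$x,c\in\R^n$ and $\gamma>0$, define
\begin{equation}\label{eq:model}
\begin{aligned}
\phi(z)&:=\ip{c}{z-x}+R(z)-h(z)+\frac1{2\gamma}\norm{z-x}^2,\\
z(p)&:=\prox_{\gamma R}(x-\gamma c+\gamma p).
\end{aligned}
\end{equation}
Fix $\eta>0$. We call a slope $p\in V$ \emph{good} if $z=z(p)$ satisfies
\begin{equation}\label{eq:good}
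\norm{p-y(z)}\le\eta,\qquad \phi(z)\le\phi(x)+\ip{p-y(z)}{z-x}.
\end{equation}

\begin{theorem}[Probability of a good slope]\label{thm:step}
Let $X$ be a closed ball centered at $x$, and let $D\subseteq V$ be a bounded
Borel set with $y(X)+\B_V(\eta)\subseteq D$ and $z(D)\subseteq X$. A slope
drawn uniformly from $D$ is good with probability at least
$|\B_V(\eta)|/|D|$. For $D=\B_V(M+\eta)$, this bound equals
$(\eta/(M+\eta))^r$.
\end{theorem}

\begin{proof}
The function $v\mapsto\max_{z\in X}\{\ip{v}{z}-\phi(z)\}$ is convex on $V$.
Let $E$ be the set of points of $\B_V(\eta)$ at which it is differentiable, so
that $|E|=|\B_V(\eta)|$. For $v\in E$, all minimizers of
$\phi-\ip{v}{\cdot}$ on $X$ have the same projection onto $V$, namely the
gradient of this function. Since $h$ is constant along $V^\perp$, the function
$\phi$ is strongly convex on each translate of $V^\perp$. The minimizer $x(v)$
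is therefore unique.

Put $p:=v+y(x(v))\in D$. The point $x(v)$ minimizes both
$\phi-\ip{v}{\cdot}$ and $h-\ip{y(x(v))}{\cdot}$ on $X$, so it minimizes their
sum $\phi+h-\ip{p}{\cdot}$ on $X$. This sum is strongly convex, and its global
minimizer $z(p)$ lies in $X$. Hence $z(p)=x(v)$ and $p-y(z(p))=v$. Comparing
$x(v)$ with $x$ in the tilted problem shows that $p$ is good. The good slopes
in $D$ form a Borel set, and Lemma~\ref{lem:volume} bounds its measure from
below by $|E|$.
\end{proof}

For a pure DC objective, a single long step already suffices.

\begin{corollary}\label{cor:pure}
Let $F=P_1-P_2$, where $P_2$ is $M$-Lipschitz with subgradients in $V$, and
let $F(x)-\inf F\le\Delta$ with $\Delta>0$. For $0<\eta<\eps$, set
$\gamma:=2\Delta/(\eps^2-\eta^2)$, draw $p$ uniformly from $\B_V(M+\eta)$,
and put
\[
z:=\prox_{\gamma P_1}(x+\gamma p),\qquad
p_1:=p-(z-x)/\gamma\in\partial P_1(z).
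\]
Then $\norm{p_1-\zeta_0(z)}\le\eps$ with probability at least
$(\eta/(M+\eta))^r$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:step} with $R=P_1$, $h=P_2$, $c=0$ and a sufficiently
large ball $X$. For a good slope, put $v=p-\zeta_0(z)$ and $d=z-x$. The second
inequality in \eqref{eq:good} gives $\norm{d}^2/(2\gamma)-\ip{v}{d}\le\Delta$.
Therefore
$\norm{p_1-\zeta_0(z)}^2=\norm{v-d/\gamma}^2\le\eta^2+2\Delta/\gamma=\eps^2$.
\end{proof}

\subsection{Random-slope proximal gradient method}

We return to \eqref{eq:problem}. Let $M\ge1$ bound the norms of all
$\nabla g_i$ and of all subgradients of $Q_{i1}$ and $Q_{i2}$,
$0\le i\le m$, at the points within distance one of $\Omega$. For $\beta>0$,
define weights and a barrier by
\[
\pi_i(x):=e^{1+G_i(x)/\beta}\quad(i\in[m]),\qquad
\pi_0(x):=1-\sum_{i=1}^m\pi_i(x),\qquad
\Phi(x):=F(x)-\beta\log\pi_0(x),
\]
where $\Phi(x):=+\infty$ if $\pi_0(x)\le0$. This is a barrier form of the
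standard log-sum-exp smoothing of a maximum \cite{Nes}. For a target
$\eps\in(0,1]$, we choose
\begin{equation}\label{eq:calibration}
\begin{aligned}
\Lambda&:=2+\frac{6MR_S}{\sigma_S},&
\eta&:=\frac1{13}\min\Bigl\{\frac\eps\Lambda,\frac{\sigma_S}{4R_S}\Bigr\},\\
\beta&:=\frac{\min\{\eps/\Lambda,\ \sigma_S/4,\ \sigma_0\}}{2+\log(m+1)},&
\gamma&:=\frac1{2L+18M^2/\beta}.
\end{aligned}
\end{equation}

\begin{algorithm}[H]
\caption{Random-slope proximal gradient method (RSPG)}\label{alg:rspg}
\begin{algorithmic}[1]
\Require $x^0$, $V$, $M$, $\eps$, and the parameters in
\eqref{eq:calibration}.
\For{$k=0,1,\ldots$}
\State Set $\pi_i:=\pi_i(x^k)$, \
$c:=\sum_{i=0}^m\pi_i\nabla g_i(x^k)$, \ $R:=\sum_{i=0}^m\pi_iQ_{i1}$.
\State Draw $p$ uniformly from $\B_V(M+\eta)$ and set
$z:=\prox_{\gamma R}(x^k-\gamma c+\gamma p)$.
\State Set $w:=p-c-(z-x^k)/\gamma
+\sum_{i=0}^m\pi_i\bigl(\nabla g_i(z)-\zeta_i(z)\bigr)$.
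\If{$\norm{w}\le\pi_0\eps$, \ $\max_{i\in[m]}G_i(z)\le0$ \ and \
$\sum_{i=1}^m\pi_i|G_i(z)|\le\pi_0\eps$}
\State \textbf{Return} $z$ and $\lambda_i:=\pi_i/\pi_0$, $i\in[m]$.
\EndIf
\State Set $x^{k+1}:=z$ if $\Phi(z)<\Phi(x^k)$, and $x^{k+1}:=x^k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $p-c-(z-x^k)/\gamma\in\partial R(z)$, the sum rule provides
$q_{i1}\in\partial Q_{i1}(z)$ with
\begin{equation}\label{eq:residual}
w=\sum_{i=0}^m\pi_iw_i,\qquad w_i:=\nabla g_i(z)+q_{i1}-\zeta_i(z).
\end{equation}
The stopping test thus verifies Definition~\ref{def:kkt} directly, and only
the running time is subject to chance. In iteration $k$, goodness refers to
\eqref{eq:good} with $x=x^k$, $h=\sum_{i=0}^m\pi_iQ_{i2}$ and
$y=\sum_{i=0}^m\pi_i\zeta_i$.

\begin{lemma}\label{lem:centers}
In every iteration, $\pi$ is a positive probability vector and
\[
\max_{i\in[m]}G_i(x^k)\le-\beta,\qquad
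F(x^k)\le\Phi(x^k)\le\bar F-\beta,\qquad \norm{z-x^k}\le1 .
\]
Given the past, the slope is good with probability at least
$(\eta/(M+\eta))^r$.
\end{lemma}

\begin{proof}
We have $\sum_{i=1}^m\pi_i(x^0)\le me^{1-\sigma_0/\beta}\le e^{-1}$. Hence
$\Phi(x^0)\le F(x^0)+\beta\le\bar F-\beta$. The barrier never increases, so
$\pi_0(x^k)>0$. This gives $\pi_i(x^k)<1$, that is, $G_i(x^k)<-\beta$ for
$i\in[m]$. Also $F\le\Phi$, so $x^k\in\Omega$.

For $q\in\partial R(x^k)$ we have $x^k=\prox_{\gamma R}(x^k+\gamma q)$.
Nonexpansiveness yields
$\norm{z-x^k}\le\gamma\norm{p-c-q}\le4M\gamma\le1$ for every
$p\in\B_V(M+\eta)$. Thus Theorem~\ref{thm:step} applies with
$X=\B(x^k,1)$.
\end{proof}

\section{Convergence analysis}\label{sec:analysis}

We show that a good slope either stops the method or lowers the barrier by a
fixed amount. The Slater condition enters only through the following bound
on the weight of the objective.

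\begin{lemma}[Multiplier bound]\label{lem:multiplier}
If $z\in\Omega$, $\norm{w}\le\sigma_S/(4R_S)$ and
$\sum_{i=1}^m\pi_i|G_i(z)|\le\sigma_S/4$, then $\pi_0\ge1/\Lambda$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:slater} and the subgradient inequality for $Q_{i1}$ give
$G_i(z)+\ip{w_i}{s_z-z}\le-\sigma_S$ for $i\in[m]$. Moreover,
$\norm{w_0}\le3M$. By \eqref{eq:residual},
\[
-\frac{\sigma_S}4\le\ip{w}{s_z-z}
\le3MR_S\pi_0-\sigma_S(1-\pi_0)+\frac{\sigma_S}4 .
\]
Hence $\pi_0(3MR_S+\sigma_S)\ge\sigma_S/2$.
\end{proof}

\begin{theorem}[Single-point certificate or descent]\label{thm:alternative}
Let Assumptions~\ref{ass:data} and~\ref{ass:slater} hold, and suppose that the
slope in iteration $k$ is good. Put $d:=z-x^k$.
\begin{enumerate}[{\rm (i)}]
\item If $\norm{d}\le8\gamma\eta$, then RSPG stops in this iteration.
\item If $\norm{d}>8\gamma\eta$, then $\Phi(z)\le\Phi(x^k)-8\gamma\eta^2$.
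\end{enumerate}
\end{theorem}

\begin{proof}
Set $a_i:=G_i(z)-G_i(x^k)$ for $0\le i\le m$. Since $\norm d\le1$, we have
$|a_i|\le3M\norm{d}$.

In case (i), $|a_i|\le24M\gamma\eta\le\beta$, so Lemma~\ref{lem:centers} gives
$z\in\Omega$. For $i\in[m]$ we have $G_i(x^k)=-\beta(1+\log(1/\pi_i))$. The
entropy of $\pi$ is at most $\log(m+1)$, and therefore
\[
\sum_{i=1}^m\pi_i|G_i(z)|\le\beta\bigl(2+\log(m+1)\bigr)
\le\min\Bigl\{\frac\eps\Lambda,\frac{\sigma_S}4\Bigr\}.
\]
Next, \eqref{eq:good} and $L\gamma\le1/2$ imply
\[
\norm{w}\le\norm{p-y(z)}+\frac{\norm d}\gamma+L\norm d\le13\eta
=\min\Bigl\{\frac\eps\Lambda,\frac{\sigma_S}{4R_S}\Bigr\}.
\]
Lemma~\ref{lem:multiplier} gives $\eps/\Lambda\le\pi_0\eps$, so the stopping
test is passed.

In case (ii), smoothness of the $g_i$ and \eqref{eq:model}--\eqref{eq:good}
give
\[
\sum_{i=0}^m\pi_ia_i
\le\phi(z)-\phi(x^k)+\Bigl(\frac L2-\frac1{2\gamma}\Bigr)\norm d^2
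\le\eta\norm d+\Bigl(\frac L2-\frac1{2\gamma}\Bigr)\norm d^2 .
\]
Because $L/2+9M^2/(2\beta)=1/(4\gamma)$, inequality \eqref{eq:hoeffding}
yields
\[
\beta\log\sum_{i=0}^m\pi_ie^{a_i/\beta}
\le\eta\norm d-\frac{\norm d^2}{4\gamma}\le-8\gamma\eta^2 .
\]
Put $\vartheta:=e^{-8\gamma\eta^2/\beta}$. For $i\in[m]$ we have
$\pi_ie^{a_i/\beta}=\pi_i(z)$. Since $\pi_0(z)\le1$, it follows that
\[
0<\pi_0(x^k)\,e^{a_0/\beta}\le\pi_0(z)-(1-\vartheta)\le\vartheta\,\pi_0(z).
\]
Taking logarithms proves (ii).
\end{proof}

\begin{theorem}[Complexity of RSPG]\label{thm:complexity}
Under Assumptions~\ref{ass:data} and~\ref{ass:slater}, RSPG stops almost
surely and returns a single-point $\eps$-KKT point. Its number $T$ of
iterations satisfies
\[
\mathbb E\,T\le\Bigl(1+\frac{\bar F-F_{\inf}}{8\gamma\eta^2}\Bigr)
\Bigl(1+\frac M\eta\Bigr)^r\le\log(m+1)\Bigl(\frac{C_0}\eps\Bigr)^{r+3},
\]
where $C_0$ depends only on $L,M,\sigma_0,\sigma_S,R_S$ and
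$\bar F-F_{\inf}$.
\end{theorem}

\begin{proof}
The values $\Phi(x^k)$ are nonincreasing and lie in $[F_{\inf},\bar F]$. By
Theorem~\ref{thm:alternative}, a run contains at most
$1+(\bar F-F_{\inf})/(8\gamma\eta^2)$ good slopes. By
Lemma~\ref{lem:centers}, the expected number of good slopes in the first
$\min\{T,N\}$ iterations is at least
$(\eta/(M+\eta))^r\,\mathbb E\min\{T,N\}$. Letting $N\to\infty$ gives the
first inequality. The second follows from \eqref{eq:calibration}.
\end{proof}

\section{Lower complexity bound}\label{sec:lower}

We now take $n=r$, $f=0$ and no constraints. Let $\cP(r,M)$ consist of the
pairs of convex functions on $\R^r$ such that $P_1$ is $4M$-Lipschitz, $P_2$
is $M$-Lipschitz, and $F=P_1-P_2$ is coercive with $F(0)-\inf F\le1$. With the
vacuous constraint $G_1\equiv-1$, each such pair satisfies
Assumptions~\ref{ass:data} and~\ref{ass:slater}.

A \emph{call} is a pair $(v,\gamma)\in\R^r\times[0,\infty)$. Its
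\emph{answer} is $(p,\nu_1,\nu_2,y)\in\R^{2r+2}$, where
\[
z=v-\gamma p,\qquad p\in\partial P_1(z),\qquad\nu_1=P_1(z),\qquad
\nu_2=P_2(z),\qquad y\in\partial P_2(z).
\]
For $\gamma>0$ this is a proximal step, and for $\gamma=0$ it is a first-order
query at $v$. Subgradients that are not determined are given by fixed Borel
selections. A \emph{method} chooses its calls and its output $\hat x$ as Borel
functions of a random seed and of the earlier answers. It \emph{fails} if
$\dist(\partial P_1(\hat x),\partial P_2(\hat x))>\eps$. It need not produce a
certificate.

\begin{theorem}[Minimax failure probability]\label{thm:lower}
Let $r\ge2$, $0<\eps<M$ and $K\ge1$. Let $\delta_K$ be the infimum, over all
methods with $K$ calls, of the supremum over $\cP(r,M)$ of the failure
probability. Then
\[
\Bigl(1-\Bigl(\frac{\eps}{M}\Bigr)^{r-1}\Bigr)^K\le\delta_K\le
\Bigl(1-\Bigl(\frac{\eps}{M+\eps}\Bigr)^{r}\Bigr)^K .
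\]
In particular, success probability $1/2$ requires at least
$\frac12(M/\eps)^{r-1}$ calls, and every deterministic method with a bounded
number of calls fails on some instance.
\end{theorem}

The idea of the lower bound is as follows. Both functions appear to have a
kink along a common random curve. At a much finer scale, $P_1$ is smooth, and
$P_2$ has an independent random transverse slope on each short piece of the
curve. A method cannot detect this scale, so each new proximal step onto the
curve lands on a new piece and has to guess a new slope. The main work is to
show that exact real answers do not reveal the scale.

The substitution $P_j\mapsto P_j(M\,\cdot)$ lets us assume $M=1$. We fix a
method and append $(\hat x,0)$ as its last call.

\subsection{The random instances}

Fix $\kappa\in(0,1/10)$ and put $b:=1-3\kappa$. Write
$x=(t,u)\in\R\times\R^{r-1}$ and $\varrho(x):=\sqrt{1+\norm x^2}$, so that
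$\nabla^2\varrho\succeq\varrho^{-3}I$. Enumerate the open balls with rational
centers and radii as $B_1,B_2,\ldots$. Choose smooth functions $\psi_j$ equal
to one on $B_j$ and supported in the concentric ball of twice the radius. Let
$\omega_j:\R^r\to\R^{r-1}\times\R\times\R$ be affine maps whose coefficients
are all independent, those of $\omega_j$ being uniform in
$(-\alpha_j,\alpha_j)$. Define
\[
(U,A,C):=(u,\,2\kappa\varrho,\,\kappa\varrho)+W,\qquad
W:=\sum_j\psi_j\omega_j .
\]
We take $\alpha_j>0$ so small that, for all values of the coefficients, the
series converges in $C^2$ and
\[
\norm W\le\kappa,\qquad\norm{DW}\le\kappa,\qquad
\norm{D^2W}\le\frac{\kappa}{10}\varrho^{-3}.
\]
Then the partial derivative $D_uU$ is invertible. Moreover, for
$\norm s\le3$, the Hessians of $A+\ip sU$ and $C+\ip sU$ are at least
$\frac\kappa2\varrho^{-3}I$.

Take finitely many smooth functions $\chi_c:\R^r\to[0,1]$ with disjoint
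compact supports, each equal to one on an open set $O_c$, called a
\emph{cell}. The cells are chosen later. Each receives a \emph{label}
$\mu_c\in\R^{r-1}$ with $\norm{\mu_c}<b$. For $\tau\ge0$, set
\[
\begin{aligned}
P_1^\tau&:=A+\max_{\norm s\le3}\Bigl\{\ip sU-\frac\tau2\norm s^2\Bigr\},\\
P_2^\tau&:=C+\max\Bigl\{b\norm U,\ \max_c\bigl(\ip{\mu_c}U+7\tau\chi_c\bigr)
\Bigr\}.
\end{aligned}
\]
For all $\tau$ below a threshold that depends only on $\kappa$ and the
$\chi_c$, this pair belongs to $\cP(r,1)$, and we consider only such $\tau$.
Indeed, both functions are maxima of convex functions. Their Lipschitz
constants are at most $3+6\kappa$ and
$1-3\kappa^2+7\tau\max_c\norm{\nabla\chi_c}_\infty$. Their difference is at
least $\kappa\varrho-2\kappa-12\tau$ everywhere and at most $6\kappa$ at the
origin. Note that $P_1^0=A+3\norm U$ and $P_2^0=C+b\norm U$ depend neither on
the cells nor on the labels.

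We distinguish two kinds of answers, with all functions evaluated at $z$. A
\emph{kink answer with label $\mu$} satisfies, for some $s$ with
$\norm s\le3$,
\begin{equation}\label{eq:kink}
\begin{gathered}
p=\nabla A+DU^\top s,\qquad U=\tau s,\qquad\nu_1=A+\frac\tau2\norm s^2,\\
y=\nabla C+DU^\top\mu,\qquad\nu_2=C+\tau\ip\mu s+7\tau .
\end{gathered}
\end{equation}
A \emph{smooth answer} satisfies $\norm U>N\tau$, where
$N:=7/(b-\max_c\norm{\mu_c})$, and
\begin{equation}\label{eq:smooth}
p=\nabla P_1^0,\qquad\nu_1=P_1^0-\frac92\tau,\qquad
y=\nabla P_2^0,\qquad\nu_2=P_2^0 .
\end{equation}
For $\tau=0$ the inequality just means $U\ne0$. Let $\tau>0$, and in the kink
case suppose that $z\in O_c$ and $\mu=\mu_c$. Then, in both cases,
$P_1^\tau$ and $P_2^\tau$ are differentiable at $z$ and have exactly the
displayed values and gradients. In the kink case this holds because the piece
with index $c$ is at least $4\tau$, while the other pieces are at most
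$3\tau$. In the smooth case $\norm U>3\tau$, and $b\norm U$ is the strictly
largest piece.

We compare the actual run with an \emph{ideal run} on $(P_1^0,P_2^0)$. Write
$z^i,p^i,y^i$ for the data of call $i$. A call $(v,\gamma)$ is a
\emph{repeat} if $v=z^i+\gamma p^i$ for an earlier $i$, and it then receives
the earlier answer. Any other call is \emph{irregular} if its point $z$ has
occurred before, or if $\gamma=0$ and $U(z)=0$. An irregular call aborts the
ideal run. Each remaining call receives its smooth answer if $U(z)\ne0$, and
its kink answer otherwise. The label is supplied by one of two rules:
\begin{enumerate}[(a)]
\item call $i$ uses a label $\mu^i$ of its own;
\item the label of the cell containing $z$ is used, and the run is aborted if
there is no such cell.
\end{enumerate}
All labels are uniform in the open ball of radius $b$ in $\R^{r-1}$. They are
independent of one another, of the seed and of the $\omega_j$.

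\subsection{The law of the answers}

In this subsection the seed and the labels are fixed, and rule (b) is
understood whenever $\tau>0$. We compute the density of the answers by
solving for the coefficients that produce them, in the manner of the
Kac--Rice formula \cite{AW}.

A \emph{transcript} $a=(a_i)$ lists the answers to the non-repeat calls in an
initial part of a run. It determines those calls and their points. For each
non-repeat call $i$, let $j_i$ be the first index such that $z^i\in B_{j_i}$
and the support of $\psi_{j_i}$ contains no earlier point. These indices are
distinct, and
\begin{equation}\label{eq:triangular}
\psi_{j_i}=1\ \text{ near }z^i,\qquad
\psi_{j_l}=0\ \text{ near }z^i\quad\text{for }l>i .
\end{equation}
The \emph{pattern} records which calls are repeats and, for each other call,
the index $j_i$, the kind of answer, and the index of the label used. There are
countably many patterns.

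Fix a pattern. For each non-repeat call $i$, we select a block $\theta_i$ of
$2r+2$ coefficients of $\omega_{j_i}$. It contains all $r+1$ coefficients of
the $C$-component. For a smooth answer it also contains all coefficients of
the $A$-component. For a kink answer it contains instead the constant and the
$t$-coefficient of the $A$-component, and the $r-1$ constants of the
$U$-component. Let $\theta'$ collect all coefficients outside the blocks, and
fix it too.

By \eqref{eq:triangular}, later blocks do not enter the equations of call $i$,
and we set them to zero there. Given $a_i$ and the earlier blocks, these
equations determine $\theta_i$. In \eqref{eq:smooth}, the vectors $p,y$
determine the linear parts of the $A$- and $C$-components, and then
$\nu_1,\nu_2$ determine their constants. In \eqref{eq:kink}, the $u$-part of
the first equation does not involve $\theta_i$ and gives
\begin{equation}\label{eq:s}
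s=(D_uU)^{-\top}(p_u-\nabla_uA).
\end{equation}
Its $t$-part then gives the $t$-coefficient, and the other four equations give
the rest of $\theta_i$. Solving successively, we obtain Borel maps
\[
\theta_i=T_i^\tau(a_1,\ldots,a_i).
\]
Each $T_i^\tau$ is $C^1$ in $a_i$ on the open set where $z^i\in B_{j_i}$ and,
for a smooth answer, $U(z^i)\ne0$. For a fixed transcript, the formulas for
$T_i^\tau$ and $D_{a_i}T_i^\tau$ are continuous in $\tau$ and in the earlier
blocks. We use no regularity of the method beyond measurability.

Let $\cV^\tau$ be the set of transcripts with the following three properties.
\begin{enumerate}[(1)]
\item Their points are distinct, their repeats and indices agree with the
pattern, and $\gamma>0$ at the kink calls. Under rule (b), each kink point lies
in the cell named by the pattern.
\item Each $T_i^\tau(a)$ lies in $(-\alpha_{j_i},\alpha_{j_i})^{2r+2}$.
\item With these blocks, $\norm s\le3$ at the kink calls and $\norm U>N\tau$ at
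the smooth calls.
\end{enumerate}
Put $T^\tau:=(T_i^\tau)_i$. Define $J^\tau:=0$ outside $\cV^\tau$ and
\[
J^\tau(a):=\prod_i(2\alpha_{j_i})^{-(2r+2)}\,
\bigl|\det D_{a_i}T_i^\tau(a)\bigr|,\qquad a\in\cV^\tau .
\]

\begin{lemma}[Density of a transcript]\label{lem:density}
Let $\cA$ be a Borel set of transcripts. Given $\theta'$, the event
$\mathcal E^\tau:=\{(\theta_i)_i\in T^\tau(\cA\cap\cV^\tau)\}$ has
probability $\int_\cA J^\tau(a)\,da$. Moreover:
\begin{enumerate}[{\rm (i)}]
\item $\mathcal E^0$ is the event that the ideal run has the given pattern and
a transcript in $\cA$.
\item For $\tau>0$, on $\mathcal E^\tau$ the run on $(P_1^\tau,P_2^\tau)$ has a
transcript in $\cA$, and both functions are differentiable at its points. The
events for different patterns of the same length are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in\cV^\tau$ and take the blocks $T^\tau(a)$. By (2), the resulting
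functions are convex. By (1), (3) and \eqref{eq:triangular}, each $a_i$ is a
valid answer to its call. The answer is unique, because proximal points are
unique and the remaining data are fixed by differentiability or, in the ideal
run, by the label. By induction, $a$ is the transcript of the run. Conversely,
the transcript of an ideal run with this pattern satisfies (1)--(3). This
proves (i) and the first assertion of (ii). On $\mathcal E^\tau$ the pattern is
determined by the run, since the kink calls are those with
$\norm{U(z)}\le3\tau$. This gives disjointness.

Apply the same uniqueness argument to the calls up to $i$, with later blocks
equal to zero. It shows that, for fixed earlier answers,
$a_i\mapsto T_i^\tau$ is injective on the values of $a_i$ that occur in
$\cV^\tau$. We now change variables from $a_i$ to $\theta_i$ one block at a
time, starting with the last. Fubini's theorem and the area formula show that
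$T^\tau(\cA\cap\cV^\tau)$ has Lebesgue measure
$\int_{\cA\cap\cV^\tau}\prod_i|\det D_{a_i}T_i^\tau|$. Multiplying by the
constant density of the blocks completes the proof.
\end{proof}

\begin{lemma}[No return to a kink]\label{lem:generic}
Under either rule, almost surely the ideal run makes no irregular call, and
$\norm s<3$ in each of its kink answers.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:density} and Fubini's theorem, it suffices to fix a pattern
and a transcript, and to show that each exceptional event confines $\theta'$
to a null set. Here the blocks are regarded as the functions $T_i^0$ of
$\theta'$. The next call $(v,\gamma)$ is fixed by the transcript. Suppose that
it is not a repeat.

If $\gamma=0$, then $v$ is a new point. Choose $j$ with $v\in B_j$ such that
the support of $\psi_j$ contains no earlier point. No block depends on
$\omega_j$. Hence $U(v)$ is the constant term of the $U$-component of
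$\omega_j$ plus a vector independent of that term. Thus $U(v)=0$ has
probability zero.

If $\gamma>0$ and the call returns an earlier point $z^i$, then
$\partial P_1^0(z^i)$ contains the distinct vectors $p^i$ and
$(v-z^i)/\gamma$. Their difference is a fixed nonzero vector, and it must lie in
the row space of the $(r-1)\times r$ matrix $DU(z^i)$. The linear part of the
$U$-component of $\omega_{j_i}$ belongs to $\theta'$. It does not affect
earlier blocks, and neither $\theta_i$ nor a later block contributes to
$DU(z^i)$. So $DU(z^i)$ is this uniformly distributed matrix plus a matrix
independent of it. Its row space contains a given nonzero vector with
probability zero.

Finally, consider a kink answer at $z^i$. The $u$-coefficients of the
$A$-component of $\omega_{j_i}$ belong to $\theta'$ and do not affect earlier
blocks. By \eqref{eq:s}, $s$ is an invertible affine function of them. Hence
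$\norm s=3$ has probability zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For the upper bound, perform the step of Corollary~\ref{cor:pure}
independently $K$ times with $x=0$ and $\Delta=1$. Output the point with the
smallest observed residual, and let $\eta\uparrow\eps$.

For the lower bound, take $\kappa$ so small that
\[
q_\kappa:=\Bigl(\frac{\eps+3\kappa}{(1-\kappa)b}\Bigr)^{r-1}<1 .
\]
Let $\cA$ be the set of transcripts of all $K+1$ calls in which every answer
satisfies $\norm{p-y}>\eps$. We bound the probability of $\cA$ first under
rule (a), then under rule (b), and finally for the actual run.

\emph{Step 1: independent labels.} We have
$\norm{\nabla A-\nabla C}\le3\kappa$ and
$\norm{DU^\top s}\ge(1-\kappa)\norm s$ for all $s$. A smooth answer therefore
satisfies $\norm{p-y}\ge2(1-\kappa)-3\kappa>1>\eps$. A kink answer satisfies
\[
\norm{p-y}\ge(1-\kappa)\norm{s-\mu}-3\kappa .
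\]
Under rule (a), the label $\mu$ is independent of $s$ and of the past. Hence
$\norm{p-y}\le\eps$ has conditional probability at most $q_\kappa$. By
Lemma~\ref{lem:generic}, the run is almost surely not aborted, and its last
call, which has $\gamma=0$, is a repeat or has a smooth answer. So the
transcript lies in $\cA$ with probability at least $(1-q_\kappa)^K$.

\emph{Step 2: choice of the cells.} The run in Step~1 does not involve cells,
and the points of its non-repeat calls are almost surely distinct. Take a
sufficiently fine cubic grid, shifted so that these points lie on its
hyperplanes with probability zero. Keep sufficiently many cubes and shrink
them slightly. This gives finitely many open cells with disjoint closures such
that, with probability at least $1-\kappa$, the points lie in distinct cells.
Fix corresponding functions $\chi_c$.

Under rule (b), each label may be drawn when it is first used. The runs under
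the two rules can thus be coupled so that they agree whenever the points of
the first run lie in distinct cells. Hence the ideal run under rule (b) has a
transcript in $\cA$ with probability at least $(1-q_\kappa)^K-\kappa$.

\emph{Step 3: passage to $\tau>0$.} Fix the seed, the labels, a pattern and
$\theta'$. Let $a\in\cV^0$ have $\norm s<3$ at all kink calls. By induction on
$i$, $T_i^\tau(a)\to T_i^0(a)$ as $\tau\downarrow0$. Condition (1) does not
involve $\tau$, and the inequalities in (2) and (3) are strict at $\tau=0$.
Hence $a\in\cV^\tau$ for small $\tau$, and $J^\tau(a)\to J^0(a)$. By
Lemma~\ref{lem:generic}, the other transcripts carry no mass under the ideal
law.

On the events $\mathcal E^\tau$ of Lemma~\ref{lem:density}, both functions are
differentiable at $\hat x$ and their gradients differ by more than $\eps$, so
the method fails. Fatou's lemma now gives
\[
\begin{aligned}
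\liminf_{\tau\downarrow0}\
\mathbb P\bigl(\text{the method fails on }(P_1^\tau,P_2^\tau)\bigr)
&\ge\liminf_{\tau\downarrow0}\sum_{\text{patterns}}
\mathbb E\int_\cA J^\tau(a)\,da\\
&\ge\sum_{\text{patterns}}\mathbb E\int_\cA J^0(a)\,da
\ \ge\ (1-q_\kappa)^K-\kappa .
\end{aligned}
\]
The expectations are over the seed, the labels and $\theta'$. Therefore some
$\tau>0$ and some realization of the coefficients and labels give an instance
in $\cP(r,1)$ whose failure probability, over the seed alone, is at least
$(1-q_\kappa)^K-2\kappa$. Letting $\kappa\downarrow0$ proves the lower bound.

The bound on the number of calls follows from $(1-q)^K\ge1-Kq$. A
deterministic method fails with probability zero or one on each instance, so
a positive supremum means that it fails on one of them. \qed

\begin{remark}[A class with the exact exponent]
For $\kappa\le\eps/(4M)$ and small $\tau$, all subgradients of $P_2$ in the hard
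instances have a $t$-component in $[-\eps,\eps]$. On the subclass of
$\cP(r,M)$ with this property, Theorem~\ref{thm:step} lets us sample in
Corollary~\ref{cor:pure} from $[-2\eps,2\eps]\times\{\norm u\le M+\eps\}$. For
fixed $r$, the complexity on this subclass is therefore
$\Theta((M/\eps)^{r-1})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Single-point KKT residuals of nonsmooth DC programs can be controlled without
additional regularity. Random slopes give an expected bound that is polynomial
in $1/\eps$ for fixed $r$, logarithmic in the number of constraints, and has no
explicit dependence on the ambient dimension. With the standard oracles, both
the randomization and the exponential dependence on $r$ are unavoidable.

Two questions remain open. On the whole class $\cP(r,M)$ we have not decided
where the optimal exponent lies between $r-1$ and $r$, and for
\eqref{eq:problem} it lies between $r-1$ and $r+3$. Also, our lower bound uses
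structure below the resolution of the given method and concerns the returned
point itself. It does not address methods that solve other kinds of convex
subproblems, or that only need to come close to a point with a small residual.

\end{document}
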